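# Muon with Fewer Orthogonalizations: The √r Barrier in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon with finite Newton–Schulz finds stationary points of nonsmooth nonconvex objectives, spending one orthogonalization on each stochastic gradient. We ask how many orthogonalizations are needed, and whether extra gradients can replace them. For matrices with $r$ rows and initial suboptimality $\Delta$, we show that $\Theta(\sqrt r\,\Delta/(\rho\varepsilon))$ orthogonalizations are necessary and sufficient to find a $(\rho,\varepsilon)$-stationary point at the optimal sample complexity. This is $\sqrt r$ times what smooth objectives with the same sample complexity need. Extra gradients help very little: multiplying their number by $R$ saves a factor between $\log^{1/2}R$ and $\log^{3/2}R$, until $R$ is almost $\sqrt r$, where a Euclidean method suffices. The lower bound allows unlimited entrywise operations and any map in place of Newton–Schulz that preserves zero columns. The upper bound uses finite Newton–Schulz itself.

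## 1 Introduction

A step of Muon (Jordan et al., 2024) has a cheap part and an expensive part. The momentum and weights are updated entry by entry. The momentum is orthogonalized by Newton–Schulz iterations, which require matrix products and, for sharded matrices, communication. Several variants therefore run the full orthogonalization only occasionally (Khaled et al., 2025; Dev et al., 2026; Shen and Li, 2026).

On smooth objectives, minibatching already separates the two costs. With a large enough batch, Muon needs only as many orthogonalizations as it would without noise.

Nonsmooth objectives are different. Li and Tsuchiya (2026) showed that finite Newton–Schulz smooths the polar map, and deduced that Muon finds a $(\rho,\varepsilon)$-stationary point in $O(T_0)$ steps, where

$$T_0:=\frac{r\,\Gamma^2\Delta}{\rho\,\varepsilon^3}$$

and $\Gamma^2$ bounds the second moment of the gradients. Their bound has this order even without noise, so minibatching does not lower it. At the other extreme, the Euclidean method of Cutkosky et al. (2023) never orthogonalizes and reaches the same target with $O(\sqrt r\,T_0)$ gradients. We ask what lies between:

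> *How many orthogonalizations does Muon's nonsmooth guarantee require, and at what rate can they be exchanged for gradients?*

### 1.1 Contributions of this paper

The answer is governed by the threshold

$$S_0:=\frac{\sqrt r\,\Delta}{\rho\,\varepsilon}.$$

**Theorem 1.1** (Informal version of Theorem 4.3). *Let $S^\star(R)$ be the number of orthogonalizations needed to find a $(\rho,\varepsilon)$-stationary point with $R\,T_0$ stochastic gradients, when entrywise operations are free. For $1\lesssim R\lesssim\sqrt r/\log^{3/2}r$,*

$$\frac{S_0}{\log^{3/2}R}\ \lesssim\ S^\star(R)\ \lesssim\ \frac{S_0}{\log^{1/2}R}.$$

This has three consequences.

1. At the optimal sample complexity, the answer is $\Theta(S_0)$, with no logarithmic gap.
2. A method with fewer than a small multiple of $S_0/\log^{3/2}r$ orthogonalizations needs $\Omega(\sqrt r\,T_0/\log^{3/2}r)$ gradients. It loses almost all of Muon's worst-case advantage, however it interleaves SGD, Adam or sign steps.
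3. Nonsmoothness has a cost that sample complexity does not detect. If the objective is $(\varepsilon/\rho)$-smooth in the operator norm, the smooth guarantee of Li and Tsuchiya with batch size $r\Gamma^2/\varepsilon^2$ uses $O(T_0)$ gradients and only $O(S_0/\sqrt r)$ orthogonalizations.

**Technical contributions.** The main contribution is the lower bound. By the third consequence, it cannot come from the usual reduction to $(\varepsilon/\rho)$-smooth functions.

We construct gradients in which an identity block is tied to a rank-one block with the same nonzero entries, so that no entrywise map separates them. An orthogonalization separates one such pair, but this only exposes the next. We then arrange these obstacles along a chain with dyadic shortcuts. Skipping part of the chain costs orthogonalizations in proportion to its length, and no point before the end is stationary.

The upper bound holds the Newton–Schulz direction fixed for many steps and pays for its staleness with a linear correction. The logarithmic saving comes from learning the direction on short trial runs, of which one, chosen at random, is kept.

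### 1.2 Related work

**Muon on nonsmooth objectives.** The closest work is Li and Tsuchiya (2026), whose setting and smoothed potential we use. Their analysis rests on the online-to-nonconvex conversion (Cutkosky et al., 2023) in the matrix form of Jiang et al. (2026). Liu et al. (2026) analyze spectral clipping for weakly convex objectives. These matrix methods all perform a spectral operation at every step.

**Saving expensive operations.** MuonBP and Muon-LoGo mix full and blockwise orthogonalization (Khaled et al., 2025; Shen and Li, 2026), and CacheMuon reuses a cached transform (Dev et al., 2026). In convex optimization, gradient sliding (Lan, 2016) and the method of Thekumparampil et al. (2020) run cheap inner steps between expensive operations. Our algorithm shares that structure. It also uses optimistic prediction (Rakhlin and Sridharan, 2013) and a random level, as in randomized multilevel Monte Carlo (Rhee and Glynn, 2015).

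**Lower bounds.** For smooth objectives, Zhang and Lin (2026) and Hübler et al. (2026) show that Muon's dimension factor is necessary, and Tao et al. (2026) separate Muon from SGD. These results count gradients. We know of no earlier lower bound that trades gradients against orthogonalizations. Our chain borrows its monotone gates from Carmon et al. (2020), its random concealment of new coordinates from Arjevani et al. (2023), and its shortcut pattern from Fenwick (1994).

## 2 Optimization setting and the cost model

This section fixes the problem, the operations we count, and the facts we need about Newton–Schulz.

**Notation.** Matrices lie in $\mathbb R^{r\times n}$ with $r\le n$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $[k]=\{1,\dots,k\}$.

### 2.1 Objective and stationarity

**Assumption 2.1.** The objective $\mathcal L$ is differentiable and $\mathcal L(0)-\inf\mathcal L\le\Delta$. A query at $W$ uses fresh randomness and returns $G$ with $\mathbb E G=\nabla\mathcal L(W)$, $\mathbb E\|G\|_F^2\le\Gamma^2$ and $\|G\|_{\rm op}\le G_{\rm op}$. Enlarging $G_{\rm op}$ if necessary, we take $G_{\rm op}\ge\Gamma$.

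**Definition 2.2** (Jiang et al., 2026). A point $W$ is *$(\rho,\varepsilon)$-stationary* if $\inf_\mu\|\mathbb E_{Y\sim\mu}\nabla\mathcal L(Y)\|_*\le\varepsilon$. The infimum is over finitely supported $\mu$ with mean $W$ and $\mathbb E_{Y\sim\mu}\|Y-W\|_{\rm op}\le\rho$.

### 2.2 Counting orthogonalizations

**Definition 2.3.** An algorithm maintains a set of *known* matrices, initially $\{0\}$, and enlarges it by three operations.

- A *query* at a known matrix adds the stochastic gradient returned.
- An *entrywise operation* takes known $Y^1,\dots,Y^k$ and any $\psi:\mathbb R^k\to\mathbb R$ with $\psi(0)=0$. It adds the matrix with entries $\psi(Y^1_{ij},\dots,Y^k_{ij})$.
- A *call* adds any matrix that vanishes on every column on which all known matrices vanish.

All choices may be random and may depend on the history and on $\mathcal L$ itself, but not on future oracle randomness. A *$(T,S)$-algorithm* makes at most $T$ queries and $S$ calls, and outputs a known matrix.

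Linear combinations, Frobenius normalization, Adam steps and sign steps are thus free. One call can compute a Newton–Schulz iteration of any depth, an exact polar factor, or a spectral clipping.

### 2.3 Finite Newton–Schulz

One Newton–Schulz step maps $Y$ to $\frac{15}8Y-\frac54(YY^\top)Y+\frac38(YY^\top)^2Y$. Let $A=15/8$.

**Lemma 2.4** (Li and Tsuchiya, 2026, Sections 4–5). *For each depth $q$ there is a convex differentiable $\Phi\ge0$ with $\Phi(0)=0$ and*

$$\|\nabla\Phi(M)\|_{\rm op}\le1,\qquad \|M\|_*\le\Phi(M)+rG_{\rm op}A^{-q},$$

*whose gradient is $(A^q/G_{\rm op})$-Lipschitz in the Frobenius norm. If $\|M\|_{\rm op}\le G_{\rm op}$, then $\nabla\Phi(M)$ is the result of $q$ Newton–Schulz steps applied to $M/G_{\rm op}$.*

## 3 Lower bound on the number of orthogonalizations

This section proves the following alternative.

**Theorem 3.1.** *There is a universal $c>0$ with the following property. Let $L\ge1$ be an integer with $3L4^L\le r$, and suppose*

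$$\varepsilon\le c\min\Big\{\frac{\Delta}{L\rho},\frac{\Gamma^2\rho}{\Delta}\Big\},\qquad n\ge4rS_0,\qquad G_{\rm op}\ge\frac{2\sqrt r\,\Gamma^2}{\varepsilon}.$$

*Then there is an instance of Assumption 2.1 on which every $(T,S)$-algorithm that outputs a $(\rho,\varepsilon)$-stationary point with probability at least $1/2$ satisfies $T\ge cT_0/L$, and also*

$$S\ge c\,\frac{S_0}{L^{3/2}}\qquad\text{or}\qquad T\ge c\,\frac{2^L}{L}\,T_0.$$

Taking $L=1$ confirms that $T_0$ is the optimal sample complexity in this model. Taking the largest admissible $L$ gives the second consequence in Section 1.1.

### 3.1 Links and cells

The instance is a chain of $N=2^LB$ *links*, where the integer $B$ is chosen later. Link $a\in[N]$ has *level* and *weight*

$$\ell(a)=\max\{\ell\le L:2^\ell\mid a\},\qquad\omega_a=2^{\ell(a)-L}.$$

Links of level $L$ are *checkpoints*. Every other link has a *shortcut* to $a^+=a+2^{\ell(a)}\le N$. Note that $\ell(a^+)>\ell(a)$ and that $[a,a^+)$ is a dyadic interval containing no checkpoint.

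Let $m=\lfloor r/L\rfloor$ and $\kappa=\lfloor2^{-L}\sqrt{m/3}\rfloor\ge1$. Fix disjoint sets $I_0,\dots,I_{L-1}$ of $m$ rows each. Link $a$ consists of *cells* $0,\dots,\kappa_a$, where $\kappa_a=0$ for a checkpoint and $\kappa_a=2^{\ell(a)}\kappa$ otherwise. Each cell has a row set:

- Cell $0$ has all $r$ rows if $\ell(a)\in\{0,L\}$, and has $I_{\ell(a)}$ otherwise.
- Cells $1,\dots,\kappa_a$ have disjoint subsets of $I_{\ell(a)}$ of size $\lfloor m/\kappa_a\rfloor$.

Fix a link $a$, and let $d_i$ be the size of the row set of cell $i$. Then

$$\sum_i1/d_i\le\omega_a^2.\tag{1}$$

This is clear for a checkpoint. Otherwise the sum is at most $(1+2\kappa_a^2)/m\le3\kappa_a^2/m\le\omega_a^2$.

Cell $i$ owns $2d_i$ columns, shared with no other cell. The chain uses at most $4rN$ columns in all. Let $U_i$ be the matrix with an identity block in the cell's rows and first $d_i$ columns. Let $Z_i$ have ones in row $1$ of the other $d_i$ columns. All other entries are zero. Put

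$$y_i=\langle U_i,W\rangle/d_i,\qquad z_i=\langle Z_i,W\rangle/d_i,\qquad U^a=\sum_iU_i.$$

Fix a smooth $\chi$ with $\chi(u)=u$ near $0$, $0\le\chi'\le1$ and $|\chi|\le1/(2^L\kappa)$. Define

$$f_{\kappa_a}=y_{\kappa_a}+z_{\kappa_a},\qquad f_i=2z_i+f_{i+1}+\chi(y_i-z_i-f_{i+1})\quad(i<\kappa_a).\tag{2}$$

The link has two *signals*,

$$s_a=f_0/\omega_a,\qquad e_a=(y_{\kappa_a}-z_{\kappa_a})/\omega_a,$$

except that $e_a\equiv0$ for a checkpoint.

For $0\le j\le\kappa_a$, call a matrix *$j$-locked on $a$* if it is a multiple of $U_j+Z_j$ on the columns of cell $j$ and vanishes on the columns of the later cells of link $a$.

**Lemma 3.2.** *The signals are smooth, depend only on the columns of link $a$, and vanish at $0$. Moreover:*

1. *Their gradients have Frobenius norm at most $3$.*
2. *Adding $uU^a$ to $W$ raises $s_a$ by $u/\omega_a$. It does the same to $e_a$ unless $a$ is a checkpoint.*
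3. *There is a linear function $x_a$ on the columns of link $a$ with $|x_a(W)|\le2\|W\|_{\rm op}$ and $|s_a-e_a-x_a|\le1$.*
4. *If $W$ is $j$-locked on $a$, then $e_a(W)=0$ and $\nabla s_a(W)$ is $j$-locked on $a$. For $j=0$, $\nabla s_a(W)=(U_0+Z_0)/(d_0\omega_a)$.*

*Proof.* (1) By (2), $\partial f_0/\partial y_i\in[0,1]$ and $\partial f_0/\partial z_i\in[0,2]$. The gradients of the $y_i$ and $z_i$ are orthogonal with squared norms $1/d_i$. Inequality (1) gives $\|\nabla s_a\|_F^2\le5$ and $\|\nabla e_a\|_F^2\le2$.

(2) Each $y_i$ rises by $u$ and each $z_i$ is unchanged. By downward induction, each $f_i$ rises by $u$.

(3) For a checkpoint take $x_a=y_0+z_0$. Otherwise take $x_a=2\sum_iz_i/\omega_a$. Unrolling (2) shows that $\omega_a(s_a-e_a-x_a)$ is a sum of $\kappa_a$ values of $\chi$, so its absolute value is at most $\omega_a$. The matrix $\sum_iZ_i/d_i$ has one nonzero row, whose length is at most $\omega_a$ by (1). This gives the bound on $x_a$.

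(4) We have $y_i=z_i$ for all $i\ge j$, so $e_a(W)=0$. If $j<\kappa_a$, then also $f_{j+1}(W)=0$. In either case $f_j=y_j+z_j$ in a neighborhood of $W$. Finally, $f_0$ depends on cells $j,\dots,\kappa_a$ only through $f_j$. ∎

The threshold $\sqrt r$ originates here. Disjoint row sets force $\sum_id_i\lesssim r$, and part 3 needs $\sum_i1/d_i\lesssim1$. These two constraints leave room for about $\sqrt r$ cells.

### 3.2 A chain with no early stationary point

Let $\varphi(u)=1/(1+e^{-u})$. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$.

The *inputs* of link $b\ge2$ are $s_{b-1}$ and the at most $L$ signals $e_a$ with $a^+=b$. Define gates by $\gamma_1^+=1$, $\gamma_1^-=0$ and

$$\gamma_b^\pm=1-\prod_{\text{inputs }u\text{ of }b}\big(1-\Psi(\pm u)\big)\qquad(b\ge2).$$

The hard function, before scaling, is

$$F=\sum_{b=1}^N\omega_b\big(\gamma_b^+\varphi(s_b)-\gamma_b^-\varphi(-s_b)\big).$$

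A link is *open* if one of its gates equals $1$. This holds whenever some input has absolute value at least $1$. Let ${\rm top}(W)$ be the last link on whose columns $W$ is nonzero, or $0$ if there is none.

**Lemma 3.3.** *For a universal $C_1$ and every $W$:*

1. *$|F(W)|\le\frac32LB$ and $\|\nabla F(W)\|_F^2\le C_1LB$.*
2. *$\langle\nabla F(W),U^b\rangle\ge0$. If $b$ is open at $W$, this inner product is at least $\varphi'(s_b(W))$.*
3. *If $W$ is $j$-locked on $a$, so is $\nabla F(W)$.*
4. *On a link $b>{\rm top}(W)$, the gradient vanishes unless $b={\rm top}(W)+1$, or $b=a^+$ with $e_a(W)\ne0$. If also $\ell(b)\in\{0,L\}$, its squared Frobenius norm on that link is at most $1/(2r)$.*

*Proof.* (1) Counting links by level gives $\sum_b\omega_b=B(1+L/2)$ and $\sum_b\omega_b^2\le2B$. Regard $F$ as a function of the signals. Then $|\partial F/\partial s_a|=O(\omega_a+\omega_{a+1})$, with $\omega_{N+1}=0$, and $|\partial F/\partial e_a|=O(\omega_{a^+})$. Links own disjoint columns, so Lemma 3.2(1) gives the gradient bound.

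(2) The function $F$ is nondecreasing in every signal. If $b$ is open, then $\partial F/\partial s_b\ge\omega_b\varphi'(s_b)$, because $\varphi'$ is even. Apply Lemma 3.2(2).

(3) Since $e_a(W)=0$ and $\Psi'(0)=0$, the gradient on link $a$ is a multiple of $\nabla s_a(W)$. Apply Lemma 3.2(4).

(4) Here $W$ is $0$-locked on $b$ and $s_b=e_b=0$. The gradient on link $b$ is therefore $(\gamma_b^++\gamma_b^-)(U_0+Z_0)/(4d_0)$. Both claims follow. ∎

**Lemma 3.4.** *Suppose ${\rm top}(W)<N$. Every finitely supported $\mu$ with $\mathbb E_{Y\sim\mu}\|Y-W\|_{\rm op}\le1/2$ satisfies*

$$\|\mathbb E_{Y\sim\mu}\nabla F(Y)\|_*\ge\frac{\varphi'(9)}{2\sqrt8}>c_0:=\frac{\varphi'(9)}6.$$

*Proof.* Let $a$ be the last link with $|x_a(W)|\ge5$, or $a=0$ if there is none. Then $a<N$.

The *shortcut path* from $b$ is the sequence $b,b^+,b^{++},\dots$, ending at a checkpoint. Let $\mathcal B$ be the union of the path from $a+1$ and, if $a^+$ is defined, the path from $a^+$. Set $U=\sum_{b\in\mathcal B}U^b$.

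A path has at most one link of each level. It therefore contributes at most four ones to any row of $U$: two from the level $\ell$ whose set $I_\ell$ contains the row, and one each from levels $0$ and $L$. Every column of $U$ has at most one nonzero entry, so $UU^\top$ is diagonal. Hence $\|U\|_{\rm op}\le\sqrt8$.

Now fix $Y$ with $\|Y-W\|_{\rm op}\le1$, and evaluate all signals at $Y$. One of the paths starts at an open link. For $a=0$ this is link $1$. For $a\ge1$, Lemma 3.2(3) gives $|s_a-e_a|\ge5-2-1=2$, so $|s_a|\ge1$ or $|e_a|\ge1$.

For every $b>a$, the same lemma gives $|s_b-e_b|\le8$. Thus $|s_b|>9$ implies $|e_b|>1$, in which case $b$ is not a checkpoint and $b^+$ is open. Following the path, we must reach an open $b\in\mathcal B$ with $|s_b|\le9$.

By Lemma 3.3(2), $\langle\nabla F(Y),U\rangle\ge\varphi'(9)$ for these $Y$, and this inner product is nonnegative for all other $Y$. Markov's inequality gives $\mu(\|Y-W\|_{\rm op}\le1)\ge1/2$. Duality of the operator and nuclear norms completes the proof. ∎

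### 3.3 Proof of Theorem 3.1

**The instance.** Set

$$B=\Big\lfloor\frac{c_0\Delta}{6L\rho\varepsilon}\Big\rfloor,\qquad p=\frac{2\varepsilon^2}{c_0^2r\Gamma^2},\qquad\mathcal L(W)=-\frac{2\rho\varepsilon}{c_0}F\Big(\frac W{2\rho}\Big).$$

The hypothesis implies $\varepsilon\le c\Gamma$. For small $c$ we have $B\ge1$ and $p\le1$. Since $N\le S_0$, there are enough columns.

Lemma 3.3(1) gives $\mathcal L(0)-\inf\mathcal L\le\Delta$. By Lemma 3.4, every $(\rho,\varepsilon)$-stationary point has ${\rm top}(W)=N$. Rescaling a matrix changes neither its top nor whether it is locked.

Let $g(W)$ be the restriction of $\nabla\mathcal L(W)$ to the links $b>{\rm top}(W)$ of level $0$ or $L$. The oracle draws $\xi\sim{\rm Bernoulli}(p)$ and returns

$$G=\nabla\mathcal L(W)+(\xi/p-1)\,g(W).$$

By Lemma 3.3(4), at most two links contribute to $g(W)$: link ${\rm top}(W)+1$ and the first checkpoint after ${\rm top}(W)$. Hence $\|g(W)\|_F^2\le\varepsilon^2/(c_0^2r)$, and

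$$\mathbb E\|G\|_F^2\le\frac{\varepsilon^2}{c_0^2}\Big(C_1LB+\frac1{rp}\Big)\le\frac{C_1\varepsilon\Delta}{6c_0\rho}+\frac{\Gamma^2}2\le\Gamma^2.$$

Also $\|G\|_{\rm op}\le\Gamma+\varepsilon/(c_0p\sqrt r)\le2\sqrt r\,\Gamma^2/\varepsilon$. So Assumption 2.1 holds.

**A call unlocks at most one cell per link.** Let the *frontier* be the largest top of a known matrix. It never decreases, and only queries can raise it. Let $j_a$ count the calls made so far while the frontier was at least $a$.

We claim that, as long as $j_a\le\kappa_a$, every known matrix is $j_a$-locked on $a$. This holds initially, and each operation preserves it:

- For a query, use Lemma 3.3(3). On each link, $G$ is a multiple of the gradient.
- For an entrywise operation, note that on cell $j_a$ each argument is constant on the support of the $0$–$1$ matrix $U_{j_a}+Z_{j_a}$ and zero off it. The same then holds for the result, which also vanishes on later cells.
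- A call made while the frontier is below $a$ returns a matrix that vanishes on link $a$. Any other call raises $j_a$ to $j_a+1$, and all known matrices still vanish on cells $j_a+1,\dots,\kappa_a$.

By Lemma 3.2(4), the signal $e_a$ can therefore be nonzero at a query only after $j_a>\kappa_a$.

**Skipped links are paid for by calls.** Suppose a query moves the frontier from $b_0$ to $b>b_0+1$. By Lemma 3.3(4), $b=a^+$ for some $a\le b_0$ with $e_a\ne0$. The skipped links lie in $[a,a^+)$. More than $\kappa_a=\kappa\,(a^+-a)$ calls were made while the frontier was in this interval.

The intervals arising in this way are dyadic, so the maximal ones are disjoint. Each call is charged to at most one maximal interval. Hence at most $S/\kappa$ links are ever skipped, and none of them is a checkpoint.

**The other links are paid for by queries.** Moving the frontier onto a link of level $0$ or $L$ requires $\xi=1$. There are $N/2$ links of level $0$ and $B$ checkpoints. Reaching link $N$ thus requires at least $\max\{B,\,N/2-S/\kappa\}$ queries with $\xi=1$.

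The expected number of such queries is at most $pT$. If the algorithm succeeds with probability at least $1/2$, Markov's inequality gives

$$T\ge\frac1{2p}\max\Big\{B,\ \frac N2-\frac S\kappa\Big\}.$$

The first term gives $T=\Omega(T_0/L)$. For the second, either

$$S\ge\frac{\kappa N}4\ge\frac B{20}\sqrt{\frac rL}=\Omega\Big(\frac{S_0}{L^{3/2}}\Big),$$

or $T\ge N/(8p)=\Omega(2^LT_0/L)$. ∎

## 4 Upper bound with finite Newton–Schulz

This section shows that the threshold $S_0$ is attained, and that some logarithmic loss in Theorem 3.1 is unavoidable.

### 4.1 Algorithm and guarantee

Fix an integer $L\ge1$ with $3L4^L\le r$. Put $\rho_0=\rho/110$, $\varepsilon_0=\varepsilon/40$ and $q=\lceil\log_A(rG_{\rm op}/\varepsilon_0)\rceil$. By Lemma 2.4,

$$\|M\|_*\le\Phi(M)+\varepsilon_0,\qquad\nabla\Phi\text{ is }(2r/\varepsilon_0)\text{-Lipschitz}.\tag{3}$$

For $j\in[L]$, define a scale, a number of epochs and an epoch length:

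$$t_j=2^{j-L},\qquad K_j=6\cdot2^j\big\lceil2^{-L}\sqrt{r/L}\,\big\rceil,\qquad\tau_j=\Big\lceil\frac{2K_j\Gamma^2}{t_j^2\varepsilon_0^2}\Big\rceil.$$

When $\varepsilon\le\Gamma$, these satisfy

$$6\sqrt{\frac rL}\le\frac{K_j}{t_j}\le12\sqrt{\frac rL},\qquad\frac{72\,r\Gamma^2}{L\varepsilon_0^2}\le K_j\tau_j\le\frac{576\,r\Gamma^2}{L\varepsilon_0^2}.\tag{4}$$

**Stage $j$, from a point $W$ and momentum $M$.** Drop the index $j$ from $t_j,K_j,\tau_j$. Set $D=t\rho_0/K$, $\lambda=\rho_0/(t\varepsilon_0)$, $\theta=1/(LK)$ and $H_1=0$. For $k=1,\dots,K$:

1. Compute $O_k=\nabla\Phi(M+\theta H_k)$ with one call. Set $V_0=0$.
2. For $i=1,\dots,\tau$, let
$$X_i=-\frac1\tau\Big(DO_k+\lambda V_{i-1}+\frac\lambda KH_k\Big).$$
Query $G_i$ at $W+uX_i$ with a fresh $u\sim{\rm Unif}[0,1]$. Then update
$$W\leftarrow W+X_i,\qquad V_i=V_{i-1}+\tfrac1\tau(G_i-H_k-V_{i-1}).$$
3. With $\bar G=\frac1\tau\sum_iG_i$ and $\bar V=\frac1\tau\sum_iV_{i-1}$, set $M\leftarrow M+\theta\bar G$ and $H_{k+1}=H_k+\bar V$.

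The matrix $H_k$ predicts the epoch's mean gradient, and $V$ reacts to errors in that prediction.

A *pass of height $j$* from $W$ sets $M=0$ and runs stages $1,\dots,j$. Each stage inherits the momentum but restarts from the same point $W$. The pass ends where stage $j$ ends. The gradient weights in $M+\theta H_k$ are nonnegative and sum to at most $1$, so each call is exactly $q$ Newton–Schulz steps.

**Algorithm 1.** Let $J=\lceil(2^L-1)\Delta/(L\rho_0\varepsilon_0)\rceil$, and draw $a$ uniformly from $[J]$.

1. Starting at $0$, run $a-1$ consecutive passes. Their heights are independent, equal to $j$ with probability $\pi_j=2^{L-j}/(2^L-1)$.
2. Run one more pass, of height $L$.
3. Let $\mu$ choose a uniform stage of this last pass, then a uniform query point of that stage. Output the mean of $\mu$.

Stop early if the number of calls or of queries would exceed $40$ times its expectation.

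**Theorem 4.1.** *Under Assumption 2.1, let $\varepsilon\le\min\{\Gamma,\Delta/\rho\}$. Algorithm 1 outputs a $(\rho,\varepsilon)$-stationary point with probability at least $3/4$, using*

$$S=O\big(S_0/\sqrt L\big)\ \text{calls}\qquad\text{and}\qquad T=O\big(2^LT_0/L^2\big)\ \text{queries}.$$

### 4.2 Proof of Theorem 4.1

For one stage, let $v_k^2=\frac1\tau\sum_i\|V_{i-1}\|_F^2$ in epoch $k$, and put

$$Q=\frac1{2Kt^2\varepsilon_0}\sum_{k=1}^K\big(\|H_k\|_F^2+v_k^2\big).$$

**Lemma 4.2.** *If a stage takes $(W,M)$ to $(W',M')$, then, conditionally on its input,*

$$\mathbb E\big[\mathcal L(W)-\mathcal L(W')\big]\ge t\rho_0\,\mathbb E\big[L\big(\Phi(M')-\Phi(M)\big)+Q-\varepsilon_0\big].$$

*The average operator-norm distance of its query points from $W$ is at most $\rho_0(1+\sqrt{10Q/\varepsilon_0})$.*

*Proof.* Integrating along each step, as in Cutkosky et al. (2023), shows that the expected decrease equals the expectation of $-\sum\langle G_i,X_i\rangle$ over the stage.

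Fix an epoch $k$, and let $M_k$ and $M_{k+1}$ be the momentum before and after it. Write $E=\bar G-H_k$ and $\nu_k=\sum_i\|V_i-V_{i-1}\|_F^2$. We treat the three parts of $X_i$ in turn.

*The Newton–Schulz part.* Convexity and (3), both applied at $M_k+\theta H_k$, give

$$\Phi(M_{k+1})-\Phi(M_k)\le\theta\langle O_k,\bar G\rangle+\frac{r\theta^2}{\varepsilon_0}\|E\|_F^2.$$

We have $D/\theta=t\rho_0L$, and $D\theta r/\varepsilon_0\le\lambda/36$ by (4). Therefore

$$D\langle\bar G,O_k\rangle\ge t\rho_0L\big(\Phi(M_{k+1})-\Phi(M_k)\big)-\tfrac\lambda{36}\|E\|_F^2.\tag{5}$$

*The correction.* The recursion reads $G_i/\tau=V_i-V_{i-1}+(H_k+V_{i-1})/\tau$. Summing it gives $E=V_\tau+\bar V$. Pairing it with $V_{i-1}$ and summing gives

$$\frac1\tau\sum_i\langle G_i,V_{i-1}\rangle=\tfrac12\|V_\tau\|_F^2-\tfrac12\nu_k+\langle H_k,\bar V\rangle+v_k^2.$$

Now use $2\langle H_k,\bar V\rangle=\|H_{k+1}\|_F^2-\|H_k\|_F^2-\|\bar V\|_F^2$, together with $\|\bar V\|_F\le v_k$ and $\frac12\|V_\tau\|_F^2+\frac14\|\bar V\|_F^2\ge\frac16\|E\|_F^2$. This yields

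$$\frac1\tau\sum_i\langle G_i,V_{i-1}\rangle\ge\tfrac12\big(\|H_{k+1}\|_F^2-\|H_k\|_F^2\big)+\tfrac14v_k^2+\tfrac16\|E\|_F^2-\tfrac12\nu_k.\tag{6}$$

*The prediction.* Since $K\ge6$,

$$\tfrac1K\langle\bar G,H_k\rangle\ge\tfrac1{2K}\|H_k\|_F^2-\tfrac1{12}\|E\|_F^2.\tag{7}$$

Add (5) to $\lambda$ times the sum of (6) and (7). The coefficient of $\|E\|_F^2$ is positive. Summing over epochs and using $H_1=0$, we obtain

$$-\sum\langle G_i,X_i\rangle\ge t\rho_0\big(L(\Phi(M')-\Phi(M))+Q\big)-\frac\lambda2\sum_k\nu_k.$$

By induction, each $H_k+V_i$ is a convex combination of $0$ and past stochastic gradients, with deterministic weights. Hence $\mathbb E\nu_k\le4\Gamma^2/\tau$. The subtracted term thus has expectation at most $2\lambda K\Gamma^2/\tau\le t\rho_0\varepsilon_0$, which proves the first claim.

For the second claim, the corrections before epoch $k$ sum to $-\lambda H_k$. A query point of epoch $k$ is therefore within distance

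$$KD+\lambda\Big(\|H_k\|_F+v_k+\frac1K\sum_{l=1}^K\|H_l\|_F\Big)$$

of $W$. By Cauchy–Schwarz, the average over $k$ is at most $\rho_0+\lambda\sqrt{10\,t^2\varepsilon_0Q}$, as claimed. ∎

*Proof of Theorem 4.1.* Ignore early stopping for now. Consider $J$ consecutive passes of random height, where pass $b$ goes from $W^{(b)}$ to $W^{(b+1)}$.

For the analysis, extend every pass to height $L$. Let $\Theta_b=\Phi(M)+\frac1L\sum_jQ_j$, where $M$ is the final momentum of extended pass $b$ and $Q_j$ is the value of $Q$ in its stage $j$.

The actual height is independent of the extended pass, and $\pi_jt_j=1/(2^L-1)$ for every $j$. So when Lemma 4.2 is averaged over the height, the potential differences telescope:

$$\mathbb E\big[\mathcal L(W^{(b)})-\mathcal L(W^{(b+1)})\big]\ge\frac{L\rho_0}{2^L-1}\big(\mathbb E\Theta_b-\varepsilon_0\big).$$

Summing over $b\in[J]$ gives $\mathbb E\Theta_a\le2\varepsilon_0$. The last pass of the algorithm has the law of extended pass $a$.

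Its final momentum $M$ is the $\mu$-average of its stochastic gradients. The gradient errors are martingale differences, so (4) gives

$$\mathbb E\|M-\mathbb E_\mu\nabla\mathcal L\|_F^2\le\sum_{j=1}^L\frac{\Gamma^2}{L^2K_j\tau_j}\le\frac{\varepsilon_0^2}r.$$

With (3) and $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$, this yields $\mathbb E\|\mathbb E_\mu\nabla\mathcal L\|_*\le4\varepsilon_0=\varepsilon/10$.

Recentering at the mean of $\mu$ at most doubles the average distance. By Lemma 4.2 and Jensen's inequality, the average distance from the mean has expectation at most $2(1+\sqrt{20})\rho_0\le\rho/10$. By Markov's inequality, the output fails to be stationary with probability at most $1/5$.

It remains to count operations. A pass of height $j$ makes at most $2K_j\le24t_j\sqrt{r/L}$ calls. The expected total is at most

$$24\sqrt{\frac rL}\Big(1+\frac{(J-1)L}{2^L-1}\Big)=O\Big(\frac{S_0}{\sqrt L}\Big).$$

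The mean height is at most $2$, so the expected number of stages is at most $2(J-1)+L$. By (4), the expected number of queries is $O(2^LT_0/L^2)$. Early stopping makes both budgets deterministic and adds at most $1/20$ to the failure probability. ∎

### 4.3 The exchange rate

Let $S^\star(R)$ be the least $S$ for which some $(RT_0,S)$-algorithm finds a $(\rho,\varepsilon)$-stationary point, with probability at least $3/4$, on every instance of Assumption 2.1.

**Theorem 4.3.** *There are universal $c',C>0$ with the following property. Suppose $\varepsilon\le c'\min\{\Delta/(\rho\log r),\,\Gamma^2\rho/\Delta\}$, and let $n$ and $G_{\rm op}$ be as in Theorem 3.1. For $C\le R\le c'\sqrt r/\log^{3/2}r$,*

$$c'\,\frac{S_0}{\log^{3/2}R}\le S^\star(R)\le C\,\frac{S_0}{\log^{1/2}R}.$$

*Proof.* For the lower bound, apply Theorem 3.1 with the least $L$ such that $c\,2^L/L>R$. For the upper bound, Theorem 4.1 uses at most $C_22^LT_0$ queries for a universal $C_2$, so take $L=\lfloor\log_2(R/C_2)\rfloor$.

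In both cases $L=\Theta(\log R)$ when $C$ is large. Also $3L4^L=O(R^2\log^3R)$, which is at most $r$ when $c'$ is small. The hypotheses of both theorems then hold. ∎

## 5 Conclusion

At the optimal sample complexity, nonsmooth nonconvex optimization in Muon's geometry takes $\Theta(\sqrt r\,\Delta/(\rho\varepsilon))$ orthogonalizations, and finite Newton–Schulz attains this count. Additional gradients reduce it only by a power of a logarithm, until there are nearly enough of them to run a Euclidean method. The exact power, between $1/2$ and $3/2$, remains open.

The lower bound has two limitations. First, it counts operations that are not entrywise, including inexpensive ones such as row normalization, so it does not bound floating-point work. Second, it uses wide matrices, stochastic gradients that are occasionally large, and algorithms that preserve zero columns. We do not know whether the same threshold holds for square matrices or exact gradients.
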